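# Free Fisher Information and Block Empirical Likelihood for Longitudinal Single-Index Models with Many Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a bounded number of visits, the within-subject covariance of a longitudinal regression can be estimated at no first-order cost. We find the exact cost when the number of visits $m$ is proportional to the number of subjects $n$. The setting is a smooth, identifiable partially linear single-index model with identity link. The covariates are bounded, i.i.d. across visits and independent of the errors. Suppose the errors are Gaussian, and their covariance has unknown eigenvectors and eigenvalues that are bounded below, have bounded mean and converge in distribution. Then the asymptotic minimax covariance is $(nm\Phi\Gamma)^{-1}$, where $\Gamma$ is the usual design matrix and $\Phi$ is an explicit free Fisher information. No estimator improves on this by a fixed amount outside an exponentially small set of eigenvector bases. A combination of ridge inverses attains the bound without knowing the spectrum, even when $m>n$. The associated block empirical likelihood has a chi-square limit under any error dependence with bounded second moments and a nonzero limiting sample spectrum. In contrast, for a ridge working covariance the sandwich estimator understates the variance by an explicit constant factor.

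## 1 Introduction

Generalized estimating equations (GEE) handle repeated measurements through a working covariance (Liang and Zeger, 1986). Two facts support the method when clusters are small: estimating the covariance has no first-order effect, and the sandwich formula is consistent. Qu et al. (2000) gained efficiency by expanding the inverse working correlation in basis matrices. Wang et al. (2005) obtained semiparametric efficiency in partially linear marginal models.

For partially linear single-index models, empirical likelihood (Owen, 2001) gives chi-square calibrated regions with independent data (Zhu and Xue, 2006), longitudinal data (Li et al., 2010) and weakly dependent series (du Roy de Chaumaray et al., 2021). Our starting point is Zhang et al. (2026), who combine spline profiling with a subject-level block empirical likelihood (BEL). They argue that BEL is preferable to sandwich inference when the working correlation is hard to calibrate. Their theory assumes bounded clusters, where the two methods agree to first order. They name growing cluster sizes and richer dependence as open directions.

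Large clusters raise a more basic question: how much efficiency can be recovered when the covariance cannot be estimated consistently? Xie and Yang (2003) study GEE with large clusters. Bai et al. (2021) match oracle generalized least squares in large panels under covariance sparsity, and Zhou and Zhang (2026) obtain oracle inference from a consistently learned covariance. Without structure, inverting a sample covariance loses a fraction of about $m/n$ of the information (Reed et al., 1974). Nonlinear shrinkage estimates the matrix better (Ledoit and Péché, 2011; Ding et al., 2024; Bodnar et al., 2026) and can be tuned to a downstream task (Lolas, 2020). That work optimizes within a class of matrix estimators. It does not give a bound over all estimators of a regression parameter.

In this paper we answer the question for $m/n\to c\in(0,\infty)$, with identity link and with covariates that are i.i.d. across visits and independent of the errors. Let $f$ be the limiting density of the nonzero eigenvalues of the $m\times m$ sample covariance of the errors. For the Gaussian errors of Assumption 4, the information per observation is $\Phi\Gamma$, where

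$$\Phi=(1-c)^2\int_0^\infty\frac{f(\lambda)}{\lambda}\,d\lambda+\frac{4\pi^2c^2}{3}\int_0^\infty\lambda f(\lambda)^3\,d\lambda. \tag{1}$$

The first term is read as zero when $c=1$. In that case (1) is the free Fisher information of Voiculescu (1993) for the symmetrized singular value law. Benaych-Georges (2009) introduced a rectangular version of that notion. For $c<1$ the first term is the information kept by the inverse sample covariance, and the second is all that any method can add. We construct an estimator that attains the bound and prove a Wilks theorem for its BEL. We also show that, for a ridge working covariance, BEL and sandwich inference differ at first order and only BEL is valid.

The main step is to show that the classical Fisher information of a randomly rotated Gaussian matrix converges to (1). Convergence to free Fisher information is known for uniformly convex matrix potentials (Jekel, 2020) and can fail for other matrix models (Jekel, 2026). Our proof uses a monotonicity property of the posterior precision matrix. An entropy argument then extends the bound to all but exponentially few rotations, in the spirit of Le Cam's (1953) theorem on superefficiency.

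Section 2 gives the model and the method, and Section 3 the algorithm. Section 4 states the theory, Section 5 works out an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Longitudinal Model

For $i\le n$ and $j\le m$ we observe $Y_{ij}$ and $V_{ij}=(x_{ij}^\top,z_{ij}^\top)^\top\in\mathbb R^{p+q}$, where

$$Y_{ij}=\mu(V_{ij};\theta_0,\eta_0)+\epsilon_{ij},\qquad \mu(V;\theta,\eta)=x^\top\beta+\eta\{z^\top\alpha(\varphi)\}.$$

Here $\alpha(\varphi)=(\sqrt{1-|\varphi|^2},\varphi^\top)^\top$ and $\theta=(\beta^\top,\varphi^\top)^\top\in\mathbb R^d$, with $d=p+q-1$. Put $N=nm$, $E=(\epsilon_{ij})$ and $U=z^\top\alpha_0$. The gradient of $\mu$ in $\theta$ is

$$D(V;\theta,\eta)=\mathsf T(V;\theta,\eta)V,\qquad \mathsf T(V;\theta,\eta)=\operatorname{diag}\{I_p,\ \eta'(z^\top\alpha)\,\partial\alpha^\top/\partial\varphi\}.$$

With $D_0=D(V;\theta_0,\eta_0)$, define $W=D_0-\mathbb E(D_0\mid U)$ and $\Gamma=\mathbb E WW^\top$.

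We identify a function of $V$ with the $n\times m$ matrix of its values. The Frobenius inner product $\langle\cdot,\cdot\rangle$ is applied coordinatewise to vector-valued functions, and $\|\cdot\|$ is the operator norm.

### 2.2 Sieve Approximation

Fix a constant $B$ and a parameter set $\Theta$. Let $\mathcal K$ be the class of functions on $[-1,1]$ for which $|\eta|$, $|\eta'|$ and the Lipschitz constant of $\eta'$ are at most $B$. Let $\mathcal K_n$ consist of the cubic splines in $\mathcal K$ with knots at the multiples of $1/K$, where $K=\lceil N^{1/5}\rceil$.

Set aside two groups of $n_0=\lceil n/\log n\rceil$ subjects. On the first, let $(\tilde\theta,\tilde\eta)$ minimize over $\Theta\times\mathcal K_n$ the criterion

$$\sum_{i}\sum_{k\le m/2}\varrho(r_{i,2k}-r_{i,2k-1}),\qquad r_{ij}=Y_{ij}-\mu(V_{ij};\theta,\eta),\quad \varrho(r)=\sqrt{1+r^2}. \tag{2}$$

On the second, regress $V$ on $z^\top\tilde\alpha$ by averaging within $\lceil N^{1/3}\rceil$ equal bins of $[-1,1]$, using zero for an empty bin. Call the fit $\tilde V(\cdot)$ and put

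$$\tilde W=\mathsf T(V;\tilde\theta,\tilde\eta)\{V-\tilde V(z^\top\tilde\alpha)\}.$$

The rest of the procedure uses the other $n-2n_0$ subjects. Since $n_0/n\to0$, we keep writing $n$ and $N$ for the numbers of rows and entries of their data matrices.

### 2.3 Profile Estimating Equations

For an $n\times m$ matrix $R$ and $t>0$, define

$$\Omega_t(R)=(R^\top R/n+tI)^{-1},\qquad \psi_t(R)=R\,\Omega_t(R),\qquad G_R(t)=m^{-1}\operatorname{tr}\Omega_t(R),$$

$$b_R(t)=G_R(t)\Big\{1-\frac mn+\frac mn\,tG_R(t)\Big\},\qquad A_R(s,t)=N^{-1}\langle\psi_s(R),\psi_t(R)\rangle.$$

Fix distinct numbers $t_1,t_2,\dots$ in a compact subset of $(0,\infty)$, and an integer $L=L_n$ with $1\le L\le\log n$. Write $b_R$ and $A_R$ for the vector and matrix of values at $t_1,\dots,t_L$, and set

$$w_R=(A_R+I/L)^{-1}b_R,\qquad j_R=w_R^\top b_R,\qquad v_R=w_R^\top A_Rw_R,\qquad \Phi_R=j_R^2/v_R. \tag{3}$$

The weights $w_R$ are a matrix form of score matching (Hyvärinen, 2005), which Feng et al. (2024) use to choose regression losses.

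Let $R(\theta)$ have entries $Y_{ij}-\mu(V_{ij};\theta,\tilde\eta)$ and rows $R_i(\theta)^\top$. Let $\hat w,\hat\jmath,\hat v,\hat\Phi$ be the quantities (3) at $R(\tilde\theta)$. With $\tilde W_i$ the $m\times d$ matrix of subject $i$, define

$$g_i(\theta)=\tilde W_i^\top\hat\Omega(\theta)R_i(\theta),\qquad \hat\Omega(\theta)=\sum_{l\le L}\hat w_l\,\Omega_{t_l}\{R(\theta)\}.$$

The matrix $\hat\Omega$ plays the role of the inverse working covariance. It is recomputed at each $\theta$, as in continuous updating (Hansen et al., 1996). The estimator is

$$\hat\theta=\tilde\theta+(N\hat\jmath\,\hat\Gamma)^{-1}\sum_i g_i(\tilde\theta),\qquad \hat\Gamma=N^{-1}\sum_i\tilde W_i^\top\tilde W_i. \tag{4}$$

### 2.4 Block Empirical Likelihood for $\theta$

With one block per subject, the log empirical likelihood ratio in dual form is

$$\ell(\theta)=2\sup_{\boldsymbol\lambda}\sum_i\log\{1+\boldsymbol\lambda^\top g_i(\theta)\}.$$

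Let $r_n=N^{-0.39}$ and $\mathcal B_n=\{\theta\in\Theta:|\theta-\tilde\theta|\le r_n\}$. For $\theta=(\theta_1,\theta_2)$, let $\ell_{\rm prof}(\theta_1)$ be the infimum of $\ell(\theta_1,\theta_2)$ over $\theta_2$ within $\mathcal B_n$.

## 3 Algorithm

1. Compute $\tilde\theta$, $\tilde\eta$ and $\tilde W$ from the two pilot groups.
2. Obtain (3) from one singular value decomposition of $R(\tilde\theta)$.
3. Report $\hat\theta$ from (4), with covariance estimate $(N\hat\Phi\hat\Gamma)^{-1}$.
4. Report $\{\theta\in\mathcal B_n:\ell(\theta)\le\chi^2_{d,1-\nu}\}$ as the confidence region of level $1-\nu$.

## 4 Asymptotic Theory

### 4.1 Assumptions

**Assumption 1 (Sampling and cluster size).** $m/n\to c\in(0,\infty)$. The $V_{ij}$ are i.i.d. from a fixed law, bounded, and independent of $E$, with $|z|\le1$.

**Assumption 2 (Smoothness and identifiability).**

(a) $\Theta$ is a compact convex subset of $\{|\varphi|<1\}$ with $\theta_0$ in its interior. The function $\eta_0\in C^2(\mathbb R)$ and its first two derivatives are bounded by $B$.

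(b) If $(\theta,\eta)\in\Theta\times\mathcal K$ and $\mu(V;\theta,\eta)-\mu(V;\theta_0,\eta_0)$ is almost surely constant, then $\theta=\theta_0$. The law of $U$ has no atoms, and $\Gamma$ is nonsingular.

(c) $\mathbb E(V\mid z^\top\alpha=u)$ has a version that is Lipschitz in $(\alpha,u)$, for $\alpha$ near $\alpha_0$ and $|u|\le1$.

**Assumption 3 (General errors).** $\max_i m^{-1}\sum_j\mathbb E\epsilon_{ij}^2$ is bounded. The empirical eigenvalue distribution $F_n$ of $E^\top E/n$ converges weakly, in probability, to a nonrandom law $F\ne\delta_0$.

**Assumption 4 (Gaussian errors).** The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma_O)$, where $\Sigma_O=O\Sigma_nO^\top$ and $O$ is an unknown orthogonal matrix. For a fixed $\tau>0$, $\Sigma_n\succeq\tau I$. Also $\operatorname{tr}\Sigma_n/m$ is bounded, and the eigenvalue distribution of $\Sigma_n$ converges weakly to a law $H$.

Assumption 1 describes covariates drawn afresh at each visit, as in repeatedly randomized experiments. Parts (b) and (c) of Assumption 2 hold, for example, if $z$ is uniform on the unit ball, $x$ is independent of $z$ with nonsingular covariance, and $\eta_0$ is nonconstant on $[-1,1]$. Assumption 3 needs no mixing condition. Assumption 4 allows eigenvalues of order $m$, and hence random intercepts.

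Assumption 4 implies Assumption 3, with a limit $F=F_{c,H}$ (Silverstein, 1995). The Stieltjes transform $\underline m$ of the law $(1-c)\delta_0+cF$ satisfies

$$\mathsf z=-\frac1{\underline m(\mathsf z)}+c\int\frac{x\,dH(x)}{1+x\,\underline m(\mathsf z)},\qquad \operatorname{Im}\mathsf z>0. \tag{5}$$

It extends continuously to $\mathbb R\setminus\{0\}$, and $F$ has the continuous density $f=\operatorname{Im}\underline m/(c\pi)$ on $(0,\infty)$ (Silverstein and Choi, 1995). We define $\Phi=\Phi(c,H)$ by (1).

Write $G(t)$, $b(t)$ and $A(s,t)$ for the limits of $G_E(t)$, $b_E(t)$ and $A_E(s,t)$. For $t>0$ let $u=\underline m(-t)$ and $k=k(t)=\int\lambda(\lambda+t)^{-1}dF$. Then (5) and the definitions give

$$k=\int\frac{xu}{1+xu}\,dH(x),\qquad tu=1-ck,\qquad b(t)=u(1-k). \tag{6}$$

### 4.2 Main Results

Let $\mathcal N_M=\{(\theta,\eta):|\theta-\theta_0|+\|\eta-\eta_0\|_{C^2}\le M/\sqrt N\}$. Fix a unit vector $a$. For an estimator $T$ of $a^\top\theta$, put

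$$\mathcal R_M(T,O)=\sup_{(\theta,\eta)\in\mathcal N_M}\mathbb E_{\theta,\eta,O}\min\{N(T-a^\top\theta)^2,M^2\},\qquad \sigma_a^2=\frac{a^\top\Gamma^{-1}a}{\Phi}.$$

Let $\Pi_0$ be Haar probability measure on the orthogonal group, $Z$ a standard normal variable, and $z_\nu$ its upper $\nu$-quantile.

**Theorem 1 (Efficiency bound).** *Let Assumptions 1, 2 and 4 hold. Fix $\varepsilon,\nu\in(0,1)$ and $h_1>0$. There are $M<\infty$ and $\kappa>0$ such that the following hold for all large $n$.*

*(a) For every estimator $T$,*
$$\Pi_0\{O:\mathcal R_M(T,O)\le(1-\varepsilon)\sigma_a^2\}\le e^{-\kappa N}.$$

*(b) There is $(\theta_n,\eta_n)\in\mathcal N_M$, with $a^\top(\theta_n-\theta_0)=h_1/\sqrt N$, such that for every test $\phi$,*
$$\Pi_0\big\{O:\ \mathbb E_{\theta_0,\eta_0,O}\,\phi\le\nu,\ \ \mathbb E_{\theta_n,\eta_n,O}\,\phi\ge\mathbb P(Z>z_\nu-h_1/\sigma_a)+\varepsilon\big\}\le e^{-\kappa N}.$$

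*The procedures may use the eigenvalues of $\Sigma_n$ and the law of $V$.*

**Remark 1.** A correctly specified structure such as AR(1) can beat the bound, so some exceptional set is unavoidable. By a union bound, even an oracle choice among $e^{\kappa N/2}$ estimators, each with its own working correlation, gains a fraction $\varepsilon$ only on a set of measure at most $e^{-\kappa N/2}$.

**Theorem 2 (Asymptotic normality and efficiency).**

*(a) Under Assumptions 1–3, $(N\hat\Phi\hat\Gamma)^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_d)$. If also $L\to\infty$ and $F=F_{c,H}$ for a law $H$ as in Assumption 4, then $\hat\Phi\ge\Phi-o_{\mathbb P}(1)$.*

*(b) Let Assumptions 1, 2 and 4 hold, and let $L\to\infty$. For every $M$, along every sequence of rotations and of true values $(\theta_n,\eta_n)\in\mathcal N_M$,*
$$\hat\Phi\to_{\mathbb P}\Phi,\qquad \sqrt N(\hat\theta-\theta_n)\Rightarrow\mathcal N\big(0,(\Phi\Gamma)^{-1}\big).$$
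*In particular, $\limsup_n\sup_O\mathcal R_M(a^\top\hat\theta,O)\le\sigma_a^2$.*

**Remark 2.** Theorems 1 and 2 give $\lim_{M\to\infty}\liminf_n\inf_T\sup_O\mathcal R_M(T,O)=\sigma_a^2$, and the same with $\limsup_n$. The one-sided test based on the studentized $a^\top\hat\theta$ attains the power bound. By part (a), non-Gaussian errors with the same limiting spectrum never give $\hat\theta$ a larger asymptotic variance.

**Theorem 3 (Size of the bound).** *For a law $H$ as in Assumption 4,*
$$\Big(\int x\,dH\Big)^{-1}\le\Phi(c,H)\le\int x^{-1}dH,$$
*and both inequalities are strict unless $H$ is a point mass. For $c<1$,*
$$\Phi=(1-c)\int x^{-1}dH+\frac{4\pi^2c^2}{3}\int\lambda f(\lambda)^3\,d\lambda.$$
*Moreover $\Phi\to\int x^{-1}dH$ as $c\to0$, and $\Phi\to(\int x\,dH)^{-1}$ as $c\to\infty$.*

**Remark 3.** The upper value is the information with known covariance. So an unknown unstructured covariance costs nothing exactly when $H$ is a point mass, as under exchangeable correlation. A single ridge $t$ has information $b(t)^2/A(t,t)$. This tends to $(\int x\,dH)^{-1}$ as $t\to\infty$, which corresponds to working independence. For $c<1$ it tends to $(1-c)\int x^{-1}dH$ as $t\to0$, which corresponds to the unstructured working covariance.

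**Theorem 4 (Wilks phenomenon for BEL and failure of the sandwich).** *Let Assumptions 1–3 hold.*

*(a) For every $C_0>0$,*
$$\sup_{\theta\in\mathcal B_n}\Big|\min\{\ell(\theta),C_0\}-\min\{N\hat\Phi(\theta-\hat\theta)^\top\hat\Gamma(\theta-\hat\theta),C_0\}\Big|\to_{\mathbb P}0.$$
*Also $\ell(\theta_0)\Rightarrow\chi^2_d$, and $\ell_{\rm prof}(\theta_{1,0})\Rightarrow\chi^2_r$ when $\dim\theta_1=r$.*

*(b) Take $L=1$. Let $\hat{\mathsf V}=\hat{\mathsf B}^{-1}(\sum_ig_ig_i^\top)\hat{\mathsf B}^{-1}$, with $\hat{\mathsf B}=\sum_i\tilde W_i^\top\hat\Omega\tilde W_i$, be the sandwich estimator at $\hat\theta$. Then*
$$\hat{\mathsf V}^{-1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\zeta^{-2}I_d),\qquad \zeta=1-c\int\frac{\lambda}{\lambda+t_1}\,dF\in(0,1).$$

**Remark 4.** Take Gaussian errors, $c=1/2$ and small $t_1$. A nominal 95% sandwich interval then has limiting coverage near 67%. The BEL interval from the same estimating functions has limiting coverage 95%. The sandwich omits the dependence of $\hat\Omega$ on $\theta$. For fixed $m$ this is a higher-order effect (compare Windmeijer, 2005), but here it is of first order.

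The constant $\Phi$ is not tied to independent covariates. In a linear model it governs every design, once the risk is averaged over rotations.

**Theorem 5 (Arbitrary designs in the linear model).** *Let $Y=\sum_{k\le p}\beta_kX_k+E$, where $p$ is fixed and the $X_k$ are any deterministic $n\times m$ matrices with nonsingular Gram matrix $\mathcal G$. Let $m/n\to c\in(0,\infty)$, and let Assumption 4 hold with $O$ drawn from $\Pi_0$. Let $\tilde\beta$ be the least squares estimator and $R$ its residual matrix. With $L\to\infty$, put*
$$\hat\beta=\tilde\beta+(j_R\mathcal G)^{-1}\Big(\big\langle X_k,\textstyle\sum_lw_{R,l}\psi_{t_l}(R)\big\rangle\Big)_{k\le p}.$$
*Then $\mathcal G^{1/2}(\hat\beta-\beta)\Rightarrow\mathcal N(0,I_p/\Phi)$, uniformly in $\beta$. For every $M$,*
$$\liminf_n\inf_T\sup_\beta\mathbb E\min\Big\{\frac{(T-a^\top\beta)^2}{a^\top\mathcal G^{-1}a},M^2\Big\}\ge\frac1{\Phi+4\pi^2/M^2}.$$

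## 5 An Explicit Example

Lemmas 3 and 4 show that $\Phi=\int\lambda\omega^2dF$, where $\omega$ is the solution of

$$\int\frac{\lambda\,\omega(\lambda)}{\lambda+t}\,dF(\lambda)=b(t)\quad\text{for all }t>0. \tag{7}$$

Let $H$ be the law of $1/X$, where $X$ has the Marchenko–Pastur law with mean one and ratio $y<1$. Then $\int x^{-1}dH=1$ and $\int x\,dH=1/(1-y)$. The quadratic equation for the Stieltjes transform of $X$ turns (6) into $b=k(1-y+yk)$ and $tb=(1-ck)(1-k)$.

With $t_0=c/y$, these give $(t-t_0)b(t)=1-(1+t_0)k(t)$. Hence $k(t_0)=1/(1+t_0)$, and $\omega(\lambda)=(1+t_0)/(\lambda+t_0)$ solves (7). Therefore

$$\Phi=(1+t_0)\,b(t_0)=1-\frac{cy}{c+y}.$$

For $y=0.9$, the information values of Remark 3 are as follows.

| $c$ | Independence | Unstructured | Bound $\Phi$ | Known covariance |
|---|---|---|---|---|
| 0.5 | 0.10 | 0.50 | 0.68 | 1 |
| 0.9 | 0.10 | 0.10 | 0.55 | 1 |
| 2 | 0.10 | undefined | 0.38 | 1 |

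At $c=0.9$, both standard choices have 5.5 times the optimal variance.

## 6 Conclusion

When visits are proportional to subjects, and under the design and Gaussian conditions above, the efficiency bound with unknown covariance is given by (1). It is attained by a GEE-type procedure whose BEL needs no adjustment.

The semiparametric results require an identity link and covariates that are independent across visits. Theorem 5 removes the second restriction only for linear models and on average over rotations. The bound for serially dependent covariates at a fixed rotation remains open, as does the case of discrete outcomes. All results are asymptotic, and we have not studied finite-sample performance.

## Appendix A. Proofs

Constants $C$ do not depend on $n$ and are uniform for $t$ in compact subsets of $(0,\infty)$. We write $\tilde O(a_n)$ for $O_{\mathbb P}(a_n\log^kn)$ with some fixed $k$. Note that $m\asymp n\asymp N^{1/2}$. Since $L\le\log n$, a second-moment bound for each $t_l$ gives an $\tilde O$ bound for all $l\le L$ at once.

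### A.1 Auxiliary Lemmas

**Lemma 1 (Ridge scores).** *Let $\mathcal D_t$ be the derivative of $\psi_t$ at $R$, viewed as a linear map on $\mathbb R^{n\times m}$. For all $R$ and $\Delta$:*

*(a) $\|\psi_t(R)\|\le C\sqrt n$, $\ \|\psi_t(R)\|_F\le C\sqrt N$, $\ \|\mathcal D_t\|\le C$, and*
$$\|\psi_t(R+\Delta)-\psi_t(R)-\mathcal D_t\Delta\|_F\le\frac{C\|\Delta\|_F^2}{\sqrt n},\qquad \|\Omega_t(R+\Delta)-\Omega_t(R)\|\le\frac{C\|\Delta\|_F}{\sqrt n}.$$

*(b) $|N^{-1}\operatorname{tr}\mathcal D_t-b_R(t)|\le C/n$.*

*(c) Replacing $R$ by $R+\Delta$ changes $A_R(s,t)$ and $b_R(t)$ by at most $C\min\{\|\Delta\|_F/\sqrt N,\ (\operatorname{rank}\Delta/m)^{1/2}\}$.*

*Proof.* Let $\bar R=n^{-1/2}\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$ and $Q=(\bar R-\mathrm i\sqrt t)^{-1}$, so that $\|Q\|\le t^{-1/2}$. The upper right block of $Q$ is $\psi_t/\sqrt n$ and the lower right block is $\mathrm i\sqrt t\,\Omega_t$. The matrix $Q'$ belonging to $R+\Delta$ satisfies
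$$Q'-Q=-Q\bar\Delta Q'=-Q\bar\Delta Q+Q\bar\Delta Q\bar\Delta Q'.$$
This proves (a). It also gives $\|Q'-Q\|_F\le C\min\{\|\Delta\|_F/\sqrt n,(\operatorname{rank}\Delta)^{1/2}\}$. The changes in $A_R$ and $G_R$ are at most $C\|Q'-Q\|_F/\sqrt m$, which proves (c).

For (b), put $S=R^\top R/n$. Then $\mathcal D_t\Delta=\Delta\Omega_t-n^{-1}R\Omega_t(R^\top\Delta+\Delta^\top R)\Omega_t$. The trace of this map is
$$\{n-\operatorname{tr}(S\Omega_t)\}\operatorname{tr}\Omega_t-\operatorname{tr}(S\Omega_t^2)=Nb_R(t)+O(m).\qquad\square$$

In Lemmas 2–5, $m/n\to c$ and Assumption 4 holds, with $O$ drawn from a prior $\Pi$. Let $p_\Pi$ be the resulting density of $E$. Differentiation under the integral gives its score,
$$s_\Pi=-\nabla\log p_\Pi(E)=\mathbb E(E\Sigma_O^{-1}\mid E).$$
Put $I_\Pi=\|s_\Pi\|_F^2/N$.

**Lemma 2 (Stein identity).** *For every prior $\Pi$ and every fixed matrix $\Delta$,*
$$\mathbb E\langle\Delta,s_\Pi\rangle^2\le\|\Delta\|_F^2/\tau,\qquad \mathbb E(s_\Pi)_{ij}^4\le C,\qquad \mathbb E\,m^{-1}\operatorname{tr}\{(s_\Pi^\top s_\Pi/n)^2\}\le C, \tag{8}$$
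$$\mathbb E\{N^{-1}\langle\psi_t(E),s_\Pi\rangle-b_E(t)\}^2\le C/N. \tag{9}$$

*Proof.* Given $O$, the rows of $E\Sigma_O^{-1}$ are i.i.d. centered Gaussian with covariance at most $I/\tau$. So (8) holds with $E\Sigma_O^{-1}$ in place of $s_\Pi$.

For a standard Gaussian vector $\xi$ and a Lipschitz map $\phi$, the second-order Stein formula (Bellec and Zhang, 2021) states that
$$\mathbb E\{\xi^\top\phi(\xi)-\operatorname{div}\phi(\xi)\}^2=\mathbb E|\phi(\xi)|^2+\mathbb E\operatorname{tr}\{(\nabla\phi)^2\}.$$
Apply it to $\xi=E\Sigma_O^{-1/2}$ and $\phi(\xi)=\psi_t(E)\Sigma_O^{-1/2}$, whose derivative is similar to $\mathcal D_t$. By Lemma 1(a),
$$\mathbb E\{\langle\psi_t(E),E\Sigma_O^{-1}\rangle-\operatorname{tr}\mathcal D_t\}^2\le CN.$$
Conditional Jensen's inequality and Lemma 1(b) now give (8) and (9). $\square$

**Lemma 3 (Information under a uniform rotation).** *Equation (7) has a bounded solution $\omega$, unique $F$-almost everywhere on $(0,\infty)$. Moreover $I_{\Pi_0}\to\int\lambda\omega^2dF$ in $L^1$.*

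*Proof.* We first show that the score is a monotone spectral shrinkage. On symmetric matrices define
$$\mathcal L(S)=\log\int\exp\{-\tfrac n2\operatorname{tr}(S\Sigma_O^{-1})\}\,d\Pi_0(O).$$
This function is smooth, convex and invariant under orthogonal conjugation. At $S=E^\top E/n$ we have $\mathbb E(\Sigma_O^{-1}\mid E)=-(2/n)\nabla\mathcal L(S)$.

We use the standard ordering argument for convex spectral functions (see Lewis, 1996). If $S=\operatorname{diag}(\lambda_k)$, invariance under sign changes shows that $-(2/n)\nabla\mathcal L(S)=\operatorname{diag}(d_k)$. Let $S'$ be $S$ with entries $j$ and $k$ interchanged. Convexity gives $\langle\nabla\mathcal L(S)-\nabla\mathcal L(S'),S-S'\rangle\ge0$, that is, $(d_j-d_k)(\lambda_j-\lambda_k)\le0$. Equal $\lambda$'s have equal $d$'s by symmetry. Hence $s_{\Pi_0}=E\,\omega_n(S)$ for a random nonincreasing function $\omega_n:[0,\infty)\to[0,1/\tau]$. It follows that $I_{\Pi_0}=\int\lambda\omega_n^2dF_n$, and (9) gives
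$$\int\frac{\lambda\omega_n(\lambda)}{\lambda+t}\,dF_n\to_{\mathbb P}b(t). \tag{10}$$

Next we pass to the limit. Place all the matrices on one probability space. Any subsequence has a further subsequence along which, almost surely, $F_n\Rightarrow F$ and (10) holds for all rational $t>0$. Fix such a sample point.

By Helly's theorem, any subsequence of these $\omega_n$ has a further subsequence converging pointwise to a nonincreasing function $\omega$. By monotonicity, $\omega_n(\lambda_n)\to\omega(\lambda)$ whenever $\lambda_n\to\lambda$ and $\lambda>0$ is a continuity point of $\omega$. The law $F$ has no atoms on $(0,\infty)$, and the integrands below tend to zero uniformly as $\lambda\to0$. The extended continuous mapping theorem therefore shows that $\omega$ satisfies (7), and that
$$\int\min(\lambda,\Lambda)\,\omega_n^2\,dF_n\to\int\min(\lambda,\Lambda)\,\omega^2\,dF\qquad(\Lambda<\infty). \tag{11}$$

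Fatou's lemma gives $\int\lambda\,dF<\infty$, so $\lambda\omega\,dF$ is a finite measure. Equation (7) prescribes its Stieltjes transform, and hence determines it. The limit in (11) thus depends on neither the sample point nor the subsequence. So (11) holds in probability along the full sequence.

Finally, (8) says that $\mathbb E\int\lambda^2\omega_n^4dF_n\le C$. By Cauchy–Schwarz, the left side of (11) differs from $I_{\Pi_0}$ by at most $\{F_n(\Lambda,\infty)\int\lambda^2\omega_n^4dF_n\}^{1/2}$, and $\mathbb EI_{\Pi_0}^2\le C$. Letting $\Lambda\to\infty$ gives convergence in probability, and the moment bound gives convergence in $L^1$. $\square$

**Lemma 4 (Evaluation of the limit).** *With the supremum over finitely supported sequences $w$,*
$$\int\lambda\omega^2dF=\Phi=\sup_w\Big\{2\sum_lw_lb(t_l)-\sum_{k,l}w_kw_lA(t_k,t_l)\Big\}.$$

*Proof.* The expression in braces equals $\int\lambda\omega^2dF-\int\lambda\{\omega-\sum_lw_l/(\lambda+t_l)\}^2dF$. If $\xi\in L^2(\lambda\,dF)$ is orthogonal to every $(\lambda+t_l)^{-1}$, then the Stieltjes transform of $\lambda\xi\,dF$ vanishes on a set with an accumulation point, so $\xi=0$. The supremum is therefore $\int\lambda\omega^2dF$.

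To compute this integral we need two facts about $F$. First, $EE^\top$ dominates $\tau$ times a white Wishart matrix. Comparison with the Marchenko–Pastur law shows that $F\{0\}=(1-1/c)_+$ and that $f=0$ below $\tau(1-\sqrt c)^2$.

Second, where $f(\lambda)>0$, the imaginary and real parts of (5) give
$$\frac1{|\underline m|^2}=c\int\frac{x^2\,dH}{|1+x\underline m|^2},\qquad \lambda=c\int\frac{x\,dH}{|1+x\underline m|^2}.$$
Since $x\ge\tau$, we obtain
$$\lambda\{c\pi f(\lambda)\}^2\le\lambda|\underline m(\lambda)|^2\le1/\tau. \tag{12}$$

Let $m_F$ be the Stieltjes transform of $F$. Analytic continuation of (7) gives $\int\lambda\omega(\lambda-\mathsf z)^{-1}dF=(1-c)m_F(\mathsf z)-c\,\mathsf z\,m_F(\mathsf z)^2$. Take imaginary parts at the real axis and write $\mathcal Hf(\lambda)=\mathrm{p.v.}\int f(s)(\lambda-s)^{-1}ds$. For $f$-almost every $\lambda$,
$$\omega(\lambda)=\frac{1-c}{\lambda}-2c\operatorname{Re}m_F(\lambda)=\frac{|1-c|}{\lambda}+2c\,\mathcal Hf(\lambda).$$
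This is the precision shrinker of Ledoit and Péché (2011). Hence
$$\int\lambda\omega^2dF=(1-c)^2\int\frac f\lambda+4c|1-c|\int f\,\mathcal Hf+4c^2\int\lambda f(\mathcal Hf)^2,$$
where the first two terms are absent if $c=1$. If $c\ne1$, then $f$ is bounded and so lies in $L^2$. The middle term then vanishes, because $\mathcal H$ is antisymmetric.

For the last term put $\rho(s)=|s|f(s^2)$ on $\mathbb R$. It is integrable, bounded by (12), and satisfies $\mathcal H\rho(s)=s\,\mathcal Hf(s^2)$. The function $\mathcal H\rho-\mathrm i\pi\rho$ lies in the Hardy space $H^3$, so its cube integrates to zero. The imaginary part is the classical identity $3\int\rho(\mathcal H\rho)^2=\pi^2\int\rho^3$. Substituting $\lambda=s^2$ gives $3\int\lambda f(\mathcal Hf)^2=\pi^2\int\lambda f^3$, and (1) follows. $\square$

**Lemma 5 (Priors of small relative entropy).** *If $\mathrm{KL}(\Pi_n\,\|\,\Pi_0)=o(N)$, then $I_{\Pi_n}\to\Phi$ in $L^1$.*

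*Proof.* For $0\le u<\tau$, let $p_{\Pi,u}$ be the mixture with $\Sigma_n-uI$ in place of $\Sigma_n$. Let $\mathsf h_\Pi(u)$ be its differential entropy and $\mathsf J_\Pi(u)=\int|\nabla p_{\Pi,u}|^2/p_{\Pi,u}$ its Fisher information.

Decreasing $u$ adds independent white Gaussian noise. So $\mathsf J_\Pi$ is nondecreasing in $u$, and de Bruijn's identity gives $\mathsf h_\Pi'=-\mathsf J_\Pi/2$ (Stam, 1959).

The density $p_{\Pi_0,u}$ is invariant under right rotations. Hence $\int p_{\Pi,u}\log p_{\Pi_0,u}$ does not depend on $\Pi$, and
$$\mathsf h_{\Pi_0}(u)-\mathsf h_\Pi(u)=\mathrm{KL}(p_{\Pi,u}\|p_{\Pi_0,u})\in[0,\ \mathrm{KL}(\Pi\|\Pi_0)].$$
Writing $\mathrm{KL}=\mathrm{KL}(\Pi\|\Pi_0)$, we obtain
$$u\,\mathsf J_\Pi(0)\le2\{\mathsf h_\Pi(0)-\mathsf h_\Pi(u)\}\le2\{\mathsf h_{\Pi_0}(0)-\mathsf h_{\Pi_0}(u)\}+2\,\mathrm{KL}\le u\,\mathsf J_{\Pi_0}(u)+2\,\mathrm{KL}.$$

Take $\Pi=\Pi_n$ and $u_n=\{(1+\mathrm{KL})/N\}^{1/2}\to0$. For large $n$, the matrices $\Sigma_n-u_nI$ satisfy Assumption 4 with $\tau/2$ and the same $H$. Lemmas 3 and 4 give $\mathsf J_{\Pi_0}(u_n)/N\to\Phi$. Therefore $\limsup_n\mathbb EI_{\Pi_n}\le\Phi$.

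In the other direction, $NI_{\Pi_n}\ge2\langle\Psi,s_{\Pi_n}\rangle-\|\Psi\|_F^2$ for every fixed combination $\Psi=\sum_lw_l\psi_{t_l}(E)$. By (9) and Lemma 4, $I_{\Pi_n}\ge\Phi-o_{\mathbb P}(1)$. Since $I_{\Pi_n}\ge0$, the two bounds give $L^1$ convergence. $\square$

**Lemma 6 (Score-matching weights).** *Let $m/n\to c$, and suppose that the eigenvalue distribution of $R^\top R/n$ converges in probability to $F\ne\delta_0$.*

*(a) $j_R\ge v_R$, and $|w_R|$, $j_R$ and $1/v_R$ are $\tilde O(1)$. Lemma 1(c) holds for $w_R$, $j_R$ and $v_R$ with an extra power of $\log n$.*

*(b) If $F=F_{c,H}$ and $L\to\infty$, then $\Phi_R\ge\Phi-o_{\mathbb P}(1)$.*

*(c) If in addition $E$ satisfies Assumption 4 and $\operatorname{rank}(R-E)\le1$, then $\Phi_R\to_{\mathbb P}\Phi$.*

*Proof.* (a) We have $j_R=v_R+|w_R|^2/L$. The entries of $A_R$ and $b_R$ are nonnegative and bounded, and $\|(A_R+I/L)^{-1}\|\le L$. This gives every claim except the bound on $1/v_R$. Diagonalizing $A_R$ gives
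$$v_R\ge\frac{b_R^\top A_Rb_R}{(\|A_R\|+1)^2}\ge\frac{b_R(t_1)^2A_R(t_1,t_1)}{CL^2}.$$
Here $A(t_1,t_1)>0$ because $F\ne\delta_0$. Also $b(t_1)>0$, because $b(t)/G(t)$ is the integral of $t/(\lambda+t)$ against the probability law $(1-c)\delta_0+cF$.

(b) We have $\Phi_R\ge j_R=\max_w\{2w^\top b_R-w^\top A_Rw-|w|^2/L\}$. Insert a fixed $w$, pass to the limit and use Lemma 4.

(c) By (a) we may take $R=E$. The law of the spectrum does not depend on $O$, so we may take $O\sim\Pi_0$. Then (9) and Cauchy–Schwarz give $j_E\le(v_EI_{\Pi_0})^{1/2}+\tilde O(N^{-1/2})$. By Lemmas 3 and 4, $\Phi_E\le\Phi+o_{\mathbb P}(1)$. $\square$

In Lemmas 7 and 8, Assumptions 1–3 hold and the true value is any sequence $(\theta_n,\eta_n)\in\mathcal N_M$. The symbols $\mathbb E_V$, $\operatorname{Var}_V$ and $\|\cdot\|_2$ integrate over a fresh $V$, with the pilot estimates held fixed. Put
$$D^*=D(V;\theta_0,\tilde\eta),\quad W^*=D^*-\mathbb E_V(D^*\mid U),\quad \Gamma^*=\mathbb E_VW^*W^{*\top},\quad \bar e=\mathbb E_V(\tilde\eta-\eta_0)(U).$$

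**Lemma 7 (Pilot estimates).** *We have $\|W^*-W\|_2\to_{\mathbb P}0$, and*
$$|\tilde\theta-\theta_0|+\|(\tilde\eta-\eta_0)(U)-\bar e\|_2=\tilde O(N^{-2/5}),\qquad \|\tilde W-W^*\|_2=\tilde O(N^{-1/3}).$$

*Proof.* Index the $N_0=n_0\lfloor m/2\rfloor$ pairs in (2) by $\iota$, and let $e_\iota$ be the error differences. By Assumption 3 and Markov's inequality, it suffices to condition on $E$ and assume $N_0^{-1}\sum e_\iota^2\le C$. At least half of the $e_\iota^2$ are then at most $2C$.

For a candidate $(\theta,\eta)$, let $\xi=\mu(\cdot;\theta,\eta)-\mu(\cdot;\theta_n,\eta_n)$, and let $\xi_\iota$ be its difference over pair $\iota$. The $\xi_\iota$ are independent, symmetric and bounded, with variance $2\operatorname{Var}_V\xi$. Put $X_\iota=\varrho(e_\iota-\xi_\iota)-\varrho(e_\iota)$, so that $|X_\iota|\le|\xi_\iota|$. Symmetry and $0<\varrho''\le1$ give
$$C^{-1}N_0\operatorname{Var}_V\xi\le\sum_\iota\mathbb EX_\iota\le CN_0\operatorname{Var}_V\xi.$$

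The candidates have a $1/N$-net in the supremum norm whose log-cardinality is at most $CK\log N$. Apply Bernstein's inequality on the net. With probability tending to one, every candidate satisfies
$$C^{-1}N_0\operatorname{Var}_V\xi-CK\log N\le\sum_\iota X_\iota\le CN_0\operatorname{Var}_V\xi+CK\log N.$$
The cubic spline with B-spline coefficients $\eta_0(k/K)$ lies in $\mathcal K_n$ and is within $CK^{-2}$ of $\eta_0$. Compare the minimizer with this spline at $\theta_0$. For $\tilde\xi=\mu(\cdot;\tilde\theta,\tilde\eta)-\mu(\cdot;\theta_0,\eta_0)$, this gives $\operatorname{Var}_V\tilde\xi=\tilde O(N^{-4/5})$.

The class $\mathcal K$ is compact in $C^1$. Take any limit point $(\theta,\eta)$ of a sequence along which this variance tends to zero. By Assumption 2(b), $\theta=\theta_0$, so $\eta-\eta_0$ is constant on the support of $U$. That support has no isolated points, so $\eta'=\eta_0'$ on it. Hence $\tilde\theta\to\theta_0$, $\|W^*-W\|_2\to0$ and $\Gamma^*\to\Gamma$ in probability.

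Now expand
$$\tilde\xi=(\tilde\eta-\eta_0)(U)+D^{*\top}(\tilde\theta-\theta_0)+O(|\tilde\theta-\theta_0|^2).$$
Multiplying by $W^*$ and integrating gives $|\Gamma^*(\tilde\theta-\theta_0)|\le C(\operatorname{Var}_V\tilde\xi)^{1/2}+C|\tilde\theta-\theta_0|^2$. This proves the rate for $\tilde\theta$, and the expansion then gives the rate for $\tilde\eta$.

For a bounded response and a Lipschitz regression function, bin averaging with $k$ bins and $N'$ observations has mean squared error $O(k/N'+k^{-2})$ (Györfi et al., 2002, Theorem 4.3). Apply this conditionally on the first pilot group. By Assumption 2(c) and the Lipschitz bound on $\tilde\eta'$, replacing $\tilde\theta$ by $\theta_0$ costs $O(|\tilde\theta-\theta_0|)$. The rate for $\tilde W$ follows. $\square$

Let $E^*$ be the error matrix of the remaining subjects, with $\bar e$ subtracted from each entry. Deleting $o(n)$ rows and making a rank-one change do not affect the limiting spectrum, so Lemma 6 applies to $E^*$. Write $w^*,j^*,v^*,\Phi^*$ for (3) at $E^*$, and put $\Psi^*=\sum_lw_l^*\psi_{t_l}(E^*)$.

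**Lemma 8 (Linearization of the estimating equation).** *The differences $\hat\jmath-j^*$, $\hat v-v^*$ and $\hat\Gamma-\Gamma^*$ are $\tilde O(N^{-1/3})$. There are $Z_n\Rightarrow\mathcal N(0,\Gamma)$ and $\theta_n^*=\theta_n+o_{\mathbb P}(N^{-1/2})$, with $\theta_n^*=\theta_0$ if $\theta_n=\theta_0$, such that uniformly on $\mathcal B_n$*
$$N^{-1/2}\sum_ig_i(\theta)=\sqrt{v^*}\,Z_n-j^*\Gamma^*\sqrt N(\theta-\theta_n^*)+\tilde O(N^{-0.03}), \tag{13}$$
$$\frac{\sum_ig_i(\theta)g_i(\theta)^\top}{Nv^*}\to_{\mathbb P}\Gamma,\qquad \frac{\max_i|g_i(\theta)|^2}{Nv^*}\to_{\mathbb P}0. \tag{14}$$

*Proof.* Condition on all errors and on the pilot covariates. The remaining $V_{ij}$ are then still i.i.d.

*A bilinear bound.* Let $\mathcal D$ be a conditionally fixed linear map on $\mathbb R^{n\times m}$ with $\|\mathcal D\|\le C$, and let $\xi$ be a conditionally fixed function of $V$. We claim that
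$$N^{-1}\langle\tilde W,\mathcal D\xi\rangle=N^{-1}(\operatorname{tr}\mathcal D)\,\mathbb E_V(W^*\xi)+\tilde O(N^{-1/3})\|\xi\|_2. \tag{15}$$
Denote centered versions by a circle, and let $\mathbf 1$ be the matrix of ones. Then
$$\langle\tilde W,\mathcal D\xi\rangle=\langle\tilde W^\circ,\mathcal D\xi^\circ\rangle+(\mathbb E_V\xi)\langle\tilde W^\circ,\mathcal D\mathbf 1\rangle+(\mathbb E_V\tilde W)\langle\mathbf 1,\mathcal D\xi\rangle.$$
The first term has mean $(\operatorname{tr}\mathcal D)\operatorname{Cov}_V(\tilde W,\xi)$. Since $\tilde W$ is bounded, its variance is at most $C\|\mathcal D\|_F^2\|\xi\|_2^2\le CN\|\xi\|_2^2$. The second term has second moment at most $CN\|\xi\|_2^2$. The third has root mean square at most $CN|\mathbb E_V\tilde W|\,\|\xi\|_2$. Lemma 7 and $\mathbb E_VW^*=0$ now give (15).

*Expansion of the sum.* With probability tending to one, $|\theta-\theta_0|\le2r_n$ on $\mathcal B_n$. Write $R(\theta)=E^*+\Delta$. Entrywise,
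$$\Delta=\delta(U)+D_0^\top(\theta_n-\theta_0)-D^{*\top}(\theta-\theta_0)+O(r_n^2),\qquad \delta=\eta_n-\tilde\eta+\bar e.$$
Lemma 7 gives $\|\delta(U)\|_2=\tilde O(N^{-2/5})$, so $\|\Delta\|_F=O_{\mathbb P}(\sqrt Nr_n)$ uniformly. By Lemma 6(a), $\hat w-w^*$, $\hat\jmath-j^*$ and $\hat v-v^*$ are $\tilde O(r_n)$. The rate for $\hat\Gamma$ follows from Lemma 7 and Chebyshev's inequality.

Since $Nr_n^2/\sqrt n\asymp N^{-0.03}$, Lemma 1(a) gives
$$N^{-1/2}\langle\tilde W,\psi_t\{R(\theta)\}\rangle=N^{-1/2}\langle\tilde W,\psi_t(E^*)\rangle+N^{-1/2}\langle\tilde W,\mathcal D_t\Delta\rangle+O_{\mathbb P}(N^{-0.03}).$$
In the first term on the right we may replace $\tilde W$ by $W^*$. The centered part of $\tilde W-W^*$ contributes $\tilde O(N^{-1/3})$. Its mean contributes at most $|\mathbb E_V\tilde W|\,\|\psi_t(E^*)\|=\tilde O(N^{-1/12})$.

For the second term, apply (15) to $\delta(U)$ and to the coordinates of $D_0$ and $D^*$, none of which depends on $\theta$. Use Lemma 1(b), $\mathbb E_V\{W^*\delta(U)\}=0$ and $\mathbb E_V(W^*D^{*\top})=\Gamma^*$. The $O(r_n^2)$ remainder contributes $O(\sqrt Nr_n^2)$. Thus
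$$N^{-1/2}\langle\tilde W,\mathcal D_t\Delta\rangle=-b_{E^*}(t)\,\Gamma^*\sqrt N(\theta-\theta_n^*)+\tilde O(N^{-1/5}),$$
where $\theta_n^*=\theta_0+\Gamma^{*-1}\mathbb E_V(W^*D_0^\top)(\theta_n-\theta_0)$. This $\theta_n^*$ has the stated properties. Summing with the weights $\hat w_l$, and then replacing them by $w_l^*$ at cost $\tilde O(\sqrt Nr_n^2)$, gives (13) with $Z_n=\langle W^*,\Psi^*\rangle/\sqrt{Nv^*}$.

*Normality and second moments.* The vectors $g_i^*=W_i^{*\top}\Psi_i^*$ are conditionally independent and centered. Their covariances sum to $Nv^*\Gamma^*$. Their conditional fourth moments satisfy
$$\frac{\sum_i\mathbb E|g_i^*|^4}{(Nv^*)^2}\le\frac{C\sum_i|\Psi_i^*|^4}{(Nv^*)^2}\le\frac{C\|\Psi^*\|^2}{Nv^*}=\tilde O(1/m).$$
Lyapunov's theorem gives $Z_n\Rightarrow\mathcal N(0,\Gamma)$. The same bound gives (14) for the $g_i^*$.

It remains to compare $g_i$ with $g_i^*$. We have $\|R(\theta)\hat\Omega(\theta)-\Psi^*\|_F=\tilde O(\sqrt Nr_n)$ uniformly. By Cauchy–Schwarz,
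$$\sum_i|g_i(\theta)-g_i^*|^2\le Cm\|R(\theta)\hat\Omega(\theta)-\Psi^*\|_F^2+2\|\Psi^*\|^2\sum_i\|\tilde W_i-W_i^*\|_F^2=\tilde O(N^{5/6}).$$
This is $o_{\mathbb P}(Nv^*)$, which proves (14). $\square$

### A.2 Proofs of Theorems

**Proof of Theorem 1.**

*A least favorable path.* Put $\dot\theta=\Gamma^{-1}a/(a^\top\Gamma^{-1}a)$. Given $\delta>0$, choose a smooth compactly supported $\dot\eta$ with $\|\dot\eta(U)+\dot\theta^\top\mathbb E(D_0\mid U)\|_2\le\delta$. For $|h|\le M_0$, let $\mu_h$ be the regression function at $(\theta_0,\eta_0)+h(\dot\theta,\dot\eta)/\sqrt N$. The constants $\delta$ and $M_0\ge h_1$ are chosen below, independently of $n$ and of the procedure. Take $M\ge2M_0$ so large that the path lies in $\mathcal N_M$. Uniformly in $h$,
$$\|\sqrt N\,\partial_h\mu_h-\dot\theta^\top W\|_2\le\delta+o(1).$$

Suppose that one of the two claims fails for every $\kappa>0$. Then along a subsequence there are procedures whose exceptional sets have Haar measure $e^{-o(N)}$. Let $\Pi_n$ be $\Pi_0$ conditioned on that set. Its relative entropy is $o(N)$, so Lemma 5 applies.

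Under this prior, $Y$ has conditional density $p_{\Pi_n}(Y-\mu_h)$ given the covariates. The score for $h$ is $\dot\ell_h=\langle\partial_h\mu_h,s_{\Pi_n}\rangle$. Put $\xi_n=N^{-1/2}\langle\dot\theta^\top W,s_{\Pi_n}\rangle$, whose law does not depend on $h$. By (8), the independence of $V$ and $E$, and Lemma 5,
$$\{\mathbb E_h(\dot\ell_h-\xi_n)^2\}^{1/2}\le\delta/\sqrt\tau+o(1),\qquad \mathbb E\xi_n^2=\dot\theta^\top\Gamma\dot\theta\;\mathbb EI_{\Pi_n}\to\sigma_a^{-2}. \tag{16}$$

*Part (a).* Let $\hat h$ be $\sqrt N(T-a^\top\theta_0)$ clipped to $[-M_0,M_0]$. Since $a^\top\dot\theta=1$, its mean squared error for $h$ is at most $\mathcal R_M(T,O)\le(1-\varepsilon)\sigma_a^2$ on the exceptional set.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the average model information and the prior information. The prior density $M_0^{-1}\cos^2\{\pi h/(2M_0)\}$ has information $\pi^2/M_0^2$. By (16), the Bayes risk of $\hat h$ is at least
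$$\big\{(\sigma_a^{-1}+\delta/\sqrt\tau)^2+\pi^2/M_0^2+o(1)\big\}^{-1}.$$
For small $\delta$ and large $M_0$ this exceeds $(1-\varepsilon)\sigma_a^2$, a contradiction.

*Part (b).* Take $(\theta_n,\eta_n)$ to be the point $h=h_1$ of the path. Given $E$, the variable $\xi_n$ is a sum of independent centered terms. Lemma 5, the fourth-moment bound in (8) and Lyapunov's theorem give $\xi_n\Rightarrow Z/\sigma_a$. The second moments are bounded, so the quantile functions converge in $L^1$.

Let $P_n(h)=\mathbb E_h\phi$ and $\mathcal U(x)=\mathbb E[Z\,1\{Z>z_x\}]$. For a given value of $\mathbb E_h\phi$, the quantity $\mathbb E_h(\phi\xi_n)$ is largest when $\phi$ selects the upper tail of $\xi_n$. So (16) gives, for large $n$,
$$P_n'(h)=\mathbb E_h(\phi\dot\ell_h)\le\mathcal U\{P_n(h)\}/\sigma_a+2\delta/\sqrt\tau,\qquad P_n(0)\le\nu.$$
The equation $P'=\mathcal U(P)/\sigma_a$ with $P(0)=\nu$ has the solution $P(h)=\mathbb P(Z>z_\nu-h/\sigma_a)$, and $\mathcal U$ is locally Lipschitz on $(0,1)$. The comparison theorem for differential equations gives $P_n(h_1)\le P(h_1)+\varepsilon/2$ when $\delta$ is small. This is again a contradiction. $\square$

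**Proof of Theorem 2.** Insert (13) at $\theta=\tilde\theta$ into (4). Since $\hat\jmath\hat\Gamma-j^*\Gamma^*=\tilde O(N^{-1/3})$ and $\sqrt N(\tilde\theta-\theta_n^*)=\tilde O(N^{1/10})$, Lemma 6(a) gives
$$\sqrt{N\Phi^*}\,(\hat\theta-\theta_n^*)=\Gamma^{*-1}Z_n+o_{\mathbb P}(1),\qquad \hat\Phi/\Phi^*\to_{\mathbb P}1. \tag{17}$$
Part (a) follows from $\theta_n^*=\theta_0$ and Lemma 6(b). Part (b) follows from $\theta_n^*=\theta_n+o_{\mathbb P}(N^{-1/2})$ and Lemma 6(c). The risk bound holds because the loss is bounded and continuous and the sequences were arbitrary. $\square$

**Proof of Theorem 3.**

*Lower inequality.* Put $\bar\sigma=\int x\,dH$. Multiply (6) and (7) by $t$ and let $t\to\infty$. Since $tu\to1$, we get $\int\lambda\,dF=\bar\sigma$ and $\int\lambda\omega\,dF=1$. Cauchy–Schwarz gives $\Phi\ge1/\bar\sigma$.

Equality forces $\omega=1/\bar\sigma$, and so $b=k/\bar\sigma$. By (6), this means $\int xu(1+xu)^{-1}dH=\bar\sigma u/(1+\bar\sigma u)$. By strict concavity, $H$ is then a point mass.

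*Upper inequality.* Under $\Pi_0$,
$$N^{-1}\mathbb E\|E\Sigma_O^{-1}-s_{\Pi_0}\|_F^2=m^{-1}\operatorname{tr}\Sigma_n^{-1}-\mathbb EI_{\Pi_0}\to\int x^{-1}dH-\Phi. \tag{18}$$
So the limit is nonnegative. If $H$ is not a point mass, there are disjoint compact intervals $J_1<J_2$, each containing at least $m/C$ eigenvalues $\sigma_j$ of $\Sigma_n$ for large $n$. Let $P_1,P_2$ be the corresponding spectral projections of $\Sigma_O$. Put $S=E^\top E/n$ and $\Xi=P_2SP_1-P_1SP_2$.

The matrix $\Xi$ is antisymmetric and $\omega_n(S)S$ is symmetric, so $\langle s_{\Pi_0},E\Xi\rangle=0$. In the eigenbasis of $\Sigma_O$ we have $\mathbb ES_{jk}^2=\sigma_j\sigma_k/n$ for $j\ne k$. Therefore
$$\mathbb E\langle E\Sigma_O^{-1}-s_{\Pi_0},E\Xi\rangle=\sum_{\sigma_j\in J_1,\ \sigma_k\in J_2}(\sigma_k-\sigma_j)\ge N/C.$$
Also $\mathbb E\|E\Xi\|_F^2\le Cmn^{-2}\,\mathbb E\|E(P_1+P_2)\|^6\le CN$. By Cauchy–Schwarz, the limit in (18) is positive.

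*The case $c<1$.* By (6), $G(t)=\int(t+x\,tu)^{-1}dH$, and $tu\to1-c$ as $t\to0$. Hence $(1-c)\int f/\lambda=\int x^{-1}dH$, which gives the stated formula. With the upper inequality, it also gives the limit as $c\to0$.

*The limit $c\to\infty$.* For $c>1$ put $u_0=c\int f/\lambda$. Letting $t\to0$ in (6) gives $c\int xu_0(1+xu_0)^{-1}dH=1$. So $u_0\to0$ and $cu_0\to1/\bar\sigma$ as $c\to\infty$. The first term of (1) is $(c-1)^2u_0/c$, which tends to $1/\bar\sigma$. By (12) and $\int f=1/c$, the second term is at most $4/(3\tau c)$. $\square$

**Proof of Theorem 4.**

*Part (a).* Put $\gamma_i=g_i(\theta)/\sqrt{Nv^*}$, $\bar\gamma=\sum_i\gamma_i$ and $Q=\bar\gamma^\top\Gamma^{-1}\bar\gamma$. By (14), uniformly for $\theta\in\mathcal B_n$ and bounded $\boldsymbol\lambda$,
$$2\sum_i\log(1+\boldsymbol\lambda^\top\gamma_i)=2\boldsymbol\lambda^\top\bar\gamma-\boldsymbol\lambda^\top\Gamma\boldsymbol\lambda+o_{\mathbb P}(1).$$
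Where $Q\le C_0$, concavity in $\boldsymbol\lambda$ confines the supremum to a fixed ball, so $\ell=Q+o_{\mathbb P}(1)$. Where $Q>C_0$, the choice $\boldsymbol\lambda=(C_0/Q)^{1/2}\Gamma^{-1}\bar\gamma$ gives $\ell\ge C_0-o_{\mathbb P}(1)$. By (13) and (17), $\bar\gamma=\sqrt{N\Phi^*}\,\Gamma^*(\hat\theta-\theta)+o_{\mathbb P}(1)$ uniformly. This proves the approximation.

With probability tending to one, $\mathcal B_n$ contains $\theta_0$ and the minimizer of the quadratic form subject to $\theta_1=\theta_{1,0}$, since that minimizer is $\theta_0+\tilde O(N^{-1/2})$. The constrained minimum equals
$$N\hat\Phi\,(\hat\theta_1-\theta_{1,0})^\top\{(\hat\Gamma^{-1})_{11}\}^{-1}(\hat\theta_1-\theta_{1,0}).$$
Theorem 2(a) gives both chi-square limits, because $C_0$ is arbitrary.

*Part (b).* Write $t=t_1$. The scalar $\hat w$ has a positive limit and cancels from $\hat{\mathsf V}$. By Lemma 1(a), $\|\Omega_t\{R(\hat\theta)\}-\Omega_t(E^*)\|\to_{\mathbb P}0$. Applying (15) with $\mathcal D\xi=\xi\,\Omega_t(E^*)$ gives $\hat{\mathsf B}/(N\hat w)\to_{\mathbb P}G(t)\Gamma$. With (14),
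$$N\hat{\mathsf V}\to_{\mathbb P}A(t,t)\,G(t)^{-2}\,\Gamma^{-1}.$$
By (17), $\sqrt N(\hat\theta-\theta_0)$ is asymptotically normal with covariance $A(t,t)\,b(t)^{-2}\,\Gamma^{-1}$. Finally $b(t)=\zeta G(t)$. We have $\zeta>0$ by the proof of Lemma 6(a), and $\zeta<1$ because $F\ne\delta_0$. $\square$

**Proof of Theorem 5.** After a linear change of parameter we may assume $\mathcal G=I_p$ and $|a|=1$. The law of $\hat\beta-\beta$ does not depend on $\beta$.

The law of $E$ is invariant under $E\mapsto O_1EO_2$ for orthogonal $O_1,O_2$, and both $\psi_t$ and $s_{\Pi_0}$ are equivariant. So the covariance matrices of the vectorized $E$ and $s_{\Pi_0}$ are $(\operatorname{tr}\Sigma_n/m)I$ and $(\mathbb EI_{\Pi_0})I$. The Fisher information along $\beta=ha$ is therefore $\mathbb EI_{\Pi_0}\to\Phi$. Clipping and the van Trees inequality with $M_0=M/2$, as in Theorem 1, give the lower bound. We also have $\tilde\beta-\beta=O_{\mathbb P}(1)$.

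For the upper bound we use two facts about Haar measure.

- A function on $SO(n)\times SO(m)$ that is 1-Lipschitz in Frobenius norm has variance at most $C/\min(n,m)$ (Meckes, 2019, Chapter 5).
- If $O_1$ is Haar on $O(n)$ and $P$ is fixed, then $\operatorname{tr}(O_1P)$ is within $C/n$ of $\mathcal N(0,\|P\|_F^2/n)$ in total variation (Meckes, 2008).

Replace $E$ by $O_1EO_2$ with independent Haar rotations, and condition on $E$. The form $\langle X_k,\mathcal D_tX_l\rangle$ becomes a $C$-Lipschitz function of $(O_1,O_2)$ with mean $1\{k=l\}\operatorname{tr}\mathcal D_t/N$. By the first fact and Lemma 1(b), it equals $1\{k=l\}b_E(t)+\tilde O(n^{-1/2})$. Lemmas 1(a) and 6(a) then give
$$\hat\beta_k-\beta_k=\langle X_k,\Psi\rangle/j_E+\tilde O(n^{-1/2}),\qquad \Psi=\sum_lw_{E,l}\psi_{t_l}(E).$$

For any unit vector $a$ put $X=\sum_ka_kX_k$, so that $\|X\|_F=1$. Randomize again, now with $O_1$ Haar on $O(n)$ and $O_2$ Haar on $SO(m)$. By the second fact, $\langle X,O_1\Psi O_2\rangle$ is, given $(E,O_2)$, asymptotically normal with variance $\|\Psi O_2X^\top\|_F^2/n$. Given $E$, this variance has mean $v_E$ and Lipschitz constant at most $2\|\Psi\|^2/n=\tilde O(1)$ in $O_2$. It therefore equals $v_E+\tilde O(n^{-1/2})$. By Lemma 6(c), $v_E/j_E^2\to_{\mathbb P}1/\Phi$. The Cramér–Wold device completes the proof. $\square$
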